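\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm i}

\title{Semi-Discrete Flow Matching Cells of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shapes that cells of exact semi-discrete Flow Matching can take. The cell of a data point is the set of Gaussian seeds that the flow sends to it. Pierret, Hertrich, Hurault and Delon proved that cells are open and simply connected, and gave a non-convex example. We show that in every dimension $d\ge2$ the Hausdorff limits of bounded cells are exactly the compact connected sets. These shapes already occur for very regular data. By editing a vanishing fraction of a standard Gaussian sample of size $n$, one can force a cell to contain any finite set of seeds and to stay in any connected open set containing them. We also prove a lower bound on the number of edits. In even dimension the two bounds match at order $n^{(d+2)/(d^2+2)}$, which is $n^{2/3}$ in the plane. For optimal transport, redirecting a seed takes order $n$ edits. In odd dimension a gap between our two exponents remains.
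\end{abstract}

\section{Introduction}

Flow Matching (FM) generates a sample by moving a Gaussian seed along a velocity field obtained by regression \cite{albergo,lipman,liu}. The resulting map $\gamma$ is often compared with the optimal transport (OT) map, although the two differ in general \cite{hertrich,lavenant}. When the target is uniform on a finite set $A\subset\R^d$ of atoms, the exact field sends almost every seed to an atom. The map is then described by its cells
\[
\Gamma_A(a)=\{x\in\R^d:\gamma(x)=a\},\qquad a\in A.
\]

Pierret, Hertrich, Hurault and Delon \cite{source} proved that these cells are open and simply connected, and that a cell is homeomorphic to a ball if it contains a certain limit point. With four atoms in the plane, they showed that cells can be non-convex and that $\gamma$ can be non-monotone. Later work extended the comparison with the convex Laguerre cells of OT to triangles \cite{boz} and to perturbed squares \cite{han}. For fixed $A$, Biccari et al.\ \cite{biccari} identified the late-time limit of the velocity in terms of the distance to $A$. These results leave open how far from convex a cell can be. Must it be star-shaped? When the data are dense, must it at least be small and close to its atom?

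We consider these questions in a setting that favors a positive answer. The data are obtained from $n$ standard Gaussian points by a few \emph{edits}, that is, insertions or deletions of atoms. For the underlying population, both FM and OT are the identity map. Our results involve the exponents
\[
\beta_-=\frac{\lceil d/2\rceil+1}{d\lceil d/2\rceil+1}\ \le\ \beta_+=\frac{\lfloor d/2\rfloor+1}{d\lfloor d/2\rfloor+1}\ \le\ \frac23 .
\]
For even $d$, both are equal to $(d+2)/(d^2+2)$.

\paragraph{Contributions}
First, we reduce the problem to the very last part of the flow. Second, we prove a lower bound: with $o(n^{\beta_-})$ edits, all cells meeting a fixed ball shrink to their atoms (Theorem~\ref{thm:lower}). Third, we show that $O(n^{\beta_+})$ edits suffice to make several cells contain prescribed seeds while staying in prescribed disjoint domains (Theorem~\ref{thm:upper}).

It follows that connectedness, established in \cite{source}, is the only restriction on Hausdorff limits of bounded cells. Likewise, the failure of monotonicity found there extends to arbitrary assignments of finitely many seeds. FM is observed to be stable under large changes of the training set \cite{briq}. For the exact flow and a worst-case seed, our bounds quantify where such stability ends.

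\section{Background on Flow Matching and Voronoi Diagrams}

\paragraph{Semi-discrete Flow Matching.}
Throughout, $d\ge2$ is fixed and $B_r(y)$ is an open Euclidean ball. For the source $\mathcal N(0,I)$, the uniform measure on $A$ and the independent coupling, the exact velocity is
\[
v_t(x)=\sum_{a\in A}\alpha_a\frac{a-x}{1-t},\qquad
\alpha_a=\frac{G_{t,x}(a)}{\sum_{a'\in A}G_{t,x}(a')},\qquad
G_{t,x}(a)=\exp\Big(-\frac{|x-ta|^2}{2(1-t)^2}\Big).
\]
Its flow $\gamma_t$ is a diffeomorphism of $\R^d$ for $t<1$, and $\gamma=\lim_{t\to1}\gamma_t$. In auxiliary statements we allow repeated atoms, counted with multiplicity. The datasets produced by Theorem~\ref{thm:upper} have distinct atoms.

\paragraph{Edited Gaussian samples.}
Let $S_n$ consist of the first $n$ terms of an i.i.d.\ standard Gaussian sequence. The edits of $A$ are the points of $A\triangle S_n$. We call $A$ \emph{admissible} if it has at most $n^{3/4}$ edits.

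Two standard facts hold almost surely. By the uniform law of large numbers, the averages of $G_{t,x}(a)$ and $aG_{t,x}(a)$ over $S_n$ converge to their expectations, locally uniformly on $[0,1)\times\R^d$. By Chernoff's inequality, a union bound over a fine grid and the Borel--Cantelli lemma, for every $R$ and all large $n$,
\begin{equation}\label{eq:count}
c_R\,nr^d\le\#(S_n\cap B_r(y))\le C_R\,nr^d\qquad\text{for }|y|\le R,\quad (n^{-1}\log^2n)^{1/d}\le r\le1,
\end{equation}
with deterministic $c_R,C_R>0$. \emph{We fix a sequence with these two properties.} Only the meaning of ``large $n$'' depends on it.

\paragraph{Link to Optimal Transport.}
Suppose that $A_n$ has $o(n)$ edits. Any weak limit of the optimal couplings has Gaussian marginals and cyclically monotone support, so it is the identity coupling \cite{mccann}. By monotonicity, the OT maps converge locally uniformly to the identity. Sending a fixed seed to a different fixed point by OT therefore requires order $n$ edits.

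\paragraph{Voronoi faces.}
Given $m$ points of $\R^d$, not necessarily in general position, let $V(z)$ be the set of those nearest to $z$. The sets $V(z)$ index faces of the epigraph of $\max_a(\langle z,a\rangle-|a|^2/2)$, a polyhedron in $\R^{d+1}$ with at most $m$ facets. The Upper Bound Theorem \cite{mcmullen} gives
\begin{equation}\label{eq:ubt}
\#\{V(z):z\in\R^d\}\le C_d\,m^{\lceil d/2\rceil}.
\end{equation}

\section{Reduction to the Late-Time Dynamics}

This section collects three auxiliary statements, which are proved in Appendix~\ref{app:red}.

\paragraph{An Energy for the Flow}
We use the standard variables $\sigma=e^{-\tau}=(1-t)/t$ and $z_\tau=\gamma_t(x)/t$, see \cite{biccari,wan}. Since $d\tau/dt=1/(t(1-t))$, the flow becomes
\begin{equation}\label{eq:ode}
\dot z_\tau=m_\tau(z_\tau)-z_\tau,\qquad m_\tau(z)=\sum_a\alpha_a\,a,\qquad \alpha_a\propto e^{-|z-a|^2/2\sigma^2}.
\end{equation}
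Put $\tau_n=2\log n$, and call a solution on $[\tau_n,\infty)$ a \emph{late trajectory}. Define
\[
\rho(z)=\dist(z,A)^2,\qquad E_\tau(z)=-2\sigma^2\log\Big(\frac1{\#A}\sum_ae^{-|z-a|^2/2\sigma^2}\Big).
\]

\begin{lem}\label{lem:energy}
Every solution of \eqref{eq:ode} satisfies $\frac{d}{d\tau}E_\tau(z_\tau)\le-2|\dot z_\tau|^2$. For large $n$, admissible $A$ and $\tau\ge\tau_n$, we have $\rho\le E_\tau\le\rho+n^{-3}$ and
\begin{equation}\label{eq:key}
2\langle z-m_\tau(z),y-z\rangle\ge\rho(y)-\rho(z)-|y-z|^2-n^{-3}\qquad(y,z\in\R^d).
\end{equation}
\end{lem}

Run backward, the late dynamics is thus a smoothing of the gradient flow of the distance function, known in computational geometry through the flow complex \cite{giesen}.

\paragraph{Capture by the Nearest Atom}
We need a version of the capture results of \cite{baptista,biccari,source,wan} that is uniform in the dataset.

\begin{lem}\label{lem:capture}
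Let $n$ be large, $A$ admissible and $b\in A$. Suppose that a late trajectory visits a point $z$ with $|z-a|\ge|z-b|+n^{-5/4}$ for every other atom $a$. Then it converges to $b$.
\end{lem}

\paragraph{The Early Flow Is Close to the Identity}
Let $Z_A$ be the diffeomorphism that maps a seed to its position $z_{\tau_n}$.

\begin{prop}\label{prop:early}
As $n\to\infty$, both $Z_A$ and $Z_A^{-1}$ converge to the identity, uniformly on bounded sets and uniformly over admissible $A$.
\end{prop}

\section{Locality of the Flow Matching Cells}

By Proposition~\ref{prop:early}, a seed can reach a distant atom only by traveling after time $\tau_n$. We now show that this requires many edits along the way.

\subsection{Late Trajectories Do Not Travel}

\begin{prop}\label{prop:cross}
For all $R,\ell>0$ there is $\eta>0$ such that the following holds for large $n$. Let $A$ be admissible and $|y|\le R$, and suppose that $B_\ell(y)$ contains at most $\eta n^{\beta_-}$ edits. Then every late trajectory through $y$ is contained in $B_\ell(y)$.
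\end{prop}

The proof is in Appendix~\ref{app:lower}; here is the idea. Cut a crossing trajectory into about $1/W$ pieces of size $W$. If there are far fewer than $nW^{d-1}$ edits, most pieces lie within $O(W)$ of an atom, so together they can dissipate only $O(W^2)$ energy. Motion is cheap only near the circumcenters of the sets $V(z)$. By \eqref{eq:ubt}, a typical piece has $N=O((nW^d)^{\lceil d/2\rceil})$ such centers available, so it costs energy of order at least $W^2/N$. This is impossible when $N\ll1/W$.

\subsection{A Lower Bound on the Number of Edits}

\begin{thm}\label{thm:lower}
For all $R,\ell>0$ there is $\eta>0$ such that, for large $n$, every dataset $A$ with at most $\eta n^{\beta_-}$ edits satisfies
\[
|x-a|\le\ell\qquad\text{whenever }x\in\Gamma_A(a)\text{ and }\min(|x|,|a|)\le R .
\]
\end{thm}

The edits may depend on the sample and may be placed anywhere. The conclusion holds for every seed in these cells.

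\section{Shapes of the Flow Matching Cells}

\subsection{Cells with Prescribed Shape}

\begin{thm}\label{thm:upper}
Let $U_1,\dots,U_m\subset\R^d$ be disjoint connected open sets. Let $P_i\subset U_i$ be finite and let $b_i\in U_i\setminus P_i$. There is a constant $C$ such that, for large $n$, some dataset $A\supseteq\{b_1,\dots,b_m\}$ with at most $Cn^{\beta_+}$ edits satisfies
\[
P_i\subseteq\Gamma_A(b_i)\subseteq U_i\qquad(1\le i\le m).
\]
\end{thm}

For instance, a cell can contain both ends of a semicircle and lie in a thin neighborhood of it. Such a cell is not star-shaped. The same construction gives spirals with any number of turns, and more generally the following.

\begin{cor}\label{cor:shape}
A nonempty compact set is a Hausdorff limit of FM cells if and only if it is connected. In that case, for any sequence $\omega_n\to\infty$, the cells can be taken from datasets with at most $\omega_nn^{\beta_+}$ edits.
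\end{cor}

\begin{cor}\label{cor:assign}
Let $P,P'\subset\R^d$ be disjoint finite sets. Every map $P\to P'$ is the restriction of $\gamma$ for a dataset with $O(n^{\beta_+})$ edits. If $d$ is even and $x\ne b$, the least number of edits that achieves $\gamma(x)=b$ is
\[
\Theta\big(n^{(d+2)/(d^2+2)}\big).
\]
\end{cor}

\subsection{Channels through the Data}

We first describe the construction informally in the plane. Clear a strip of width about $W$ and line it with atoms $(s,\pm W\sqrt{1+Ks})$, where $s\in W^2\mathbb Z\cap[0,1]$ and $K>1$. Away from the ends, the pair nearest to $(x,0)$ has abscissa within $W^2/2$ of $x-KW^2/2$. A late trajectory on the axis therefore drifts all the way to the narrow end. This takes about $W^{-2}$ insertions and $nW$ deletions, which balance at $n^{2/3}$.

In higher dimension, each atom can take part in many steps of the drift. With $q=\lfloor d/2\rfloor$, we obtain $k^q$ steps from $O(k)$ atoms by folding an angle repeatedly. The folding adapts the polyhedral approximation of the disk by Ben-Tal and Nemirovski \cite{bn}. Related constructions give long paths on polytopes \cite{az}, also for convex quadratic objectives \cite{bach}. Here the polytope has to be realized by equally weighted atoms, and its copies have to be joined without stopping the drift.

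From now on let $W=n^{-q/(dq+1)}$, so that $W^{-1-1/q}=nW^{d-1}=n^{\beta_+}$ and $W\ge n^{-1/3}$. In the next statement, the energy of a trajectory records its position along the channel.

\begin{prop}\label{prop:channel}
Let $g:[0,\ell]\to\R^d$ be a smooth injective arc of unit speed, and let $0<s<\ell$. There are constants $C_*,H,K$ and, for large $n$, a point $z^*$ and a family $\mathcal B\ni g(0)$ of at most $C_*n^{\beta_+}$ atoms within $C_*W$ of the arc, with the following property.

Let $A\supseteq\mathcal B$ be admissible, with all remaining atoms at distance at least $C_*W$ from the arc. For $T\ge\tau_n$, let $y(T)$ be the position at time $\tau_n$ of the trajectory with $z_T=z^*$, and put $\hat s(T)=(W^{-2}E_{\tau_n}(y(T))-H)/K$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $|z^*-a|\ge|z^*-g(0)|+2n^{-5/4}$ for every other atom $a$, so these trajectories converge to $g(0)$;
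\item $\hat s(\tau_n)<s<\hat s(\tau_n+n^2)$;
\item if $\hat s(T)=s$, then $y(T)=g(s)+o(1)$, uniformly in $A$ and $T$.
\end{enumerate}
If $(g,s)$ depends smoothly on a parameter in a compact convex set, with $\ell$ fixed, then all estimates are uniform, and $z^*$ and the atoms of $\mathcal B$ depend continuously on the parameter.
\end{prop}

A channel makes a cell pass close to the prescribed seeds. Brouwer's theorem lets us adjust the arc so that the cell contains them exactly, and Proposition~\ref{prop:cross} keeps the rest of the cell near the arc. All proofs for this section are in Appendix~\ref{app:upper}.

\section{Conclusion and Discussion}

FM cells can approximate every compact connected set, even when the data differ from a Gaussian sample in a vanishing fraction of points. In even dimension, the number of edits needed is determined up to a constant factor. It is governed by the largest possible number of faces of a Voronoi diagram.

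\paragraph{Limitations and future directions.}
We do not determine the exponent in odd dimension. For $d=3$, our bounds are $3/7$ and $1/2$. The loss arises because the construction spends a coordinate on turning spheres of different radii into atoms. All constants depend on $d$, and we make no claim when $d$ grows with $n$. Finally, each cell has Gaussian mass $1/\#A$, so our cells are very thin, and their trajectories travel at extremely small noise levels. Our results do not address typical seeds, early stopping or trained networks. It would be interesting to know how the threshold changes when the flow is stopped at a given noise level.

\appendix

\section{Proofs of the Reductions}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The Gibbs variational formula reads
\begin{equation}\label{eq:gibbs}
E_\tau(z)=\min_\pi\Big\{\sum_a\pi_a|z-a|^2+2\sigma^2\sum_a\pi_a\log(\#A\cdot\pi_a)\Big\}.
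\end{equation}
The minimum is over probability vectors and is attained at $\pi=\alpha$. The second sum is nonnegative, so $\partial_\tau E_\tau\le0$ and
\[
\rho(z)\le\sum_a\alpha_a|z-a|^2\le E_\tau(z)\le\rho(z)+2\sigma^2\log\#A .
\]
The first claim follows from $\nabla E_\tau=2(z-m_\tau)$, and the second from $2n^{-4}\log(2n)\le n^{-3}$. For \eqref{eq:key}, expand the square in $\rho(y)\le\sum_a\alpha_a|(y-z)+(z-a)|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Let $T$ be the time of the visit, $\delta=n^{-5/4}/4$ and $\bar z_\tau=b+e^{T-\tau}(z-b)$. The point $\bar z_\tau$ lies on the segment $[z,b]$, so $|\bar z_\tau-a|\ge|\bar z_\tau-b|+4\delta$ for every other atom. As long as $|z_\tau-\bar z_\tau|\le\delta$, it follows that $|z_\tau-a|^2-|z_\tau-b|^2\ge2\delta|a-b|$. Hence
\[
|m_\tau(z_\tau)-b|\le\sum_a|a-b|e^{-\delta|a-b|/\sigma^2}\le 2n\sigma^2/\delta\le\delta e^{2(T-\tau)} .
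\]
Integrating \eqref{eq:ode} gives $|z_\tau-\bar z_\tau|\le\delta(e^{T-\tau}-e^{2(T-\tau)})<\delta$. The estimate therefore holds for all $\tau\ge T$, and $z_\tau\to b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:early}]
Fix $R$ and $t_0<1$ close to $1$, and put $\sigma_0=(1-t_0)/t_0$.

\textbf{Step 1: times $t\le t_0$.} For $|x|\le R+1$ we have $G_{t,x}(a)\le\min(1,Ce^{-t^2|a|^2/4})$. Also $\int_0^\infty|a|e^{-t^2|a|^2/4}dt\le\sqrt\pi$. Thus one edit, wherever it is placed, changes $\frac1n\sum_aG_{t,x}(a)$ by at most $1/n$. It changes $\frac1n\sum_aaG_{t,x}(a)$ by at most $C/n$ in $L^1([0,t_0];L^\infty(B_{R+1}(0)))$.

Consequently $v_t$ converges in this norm, uniformly over admissible $A$, to the population field $\frac{2t-1}{t^2+(1-t)^2}x$. This field is Lipschitz and has flow $\sqrt{t^2+(1-t)^2}\,x$. By Gronwall's lemma, the position $z$ at noise level $\sigma_0$ is $\sqrt{1+\sigma_0^2}\,x+o(1)$, uniformly for $|x|\le R$.

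\textbf{Step 2: noise levels $n^{-2}\le\sigma\le\sigma_0$.} Let $|z|\le R+1$ and $r=\max(\sigma,n^{-1/(5d)})$. Since $nr^d\ge n^{4/5}$, \eqref{eq:count} shows that $B_r(z)$ contains a fraction at least $c\sigma^d$ of $A$. Take $\pi$ uniform on these atoms in \eqref{eq:gibbs}. With Jensen's inequality, we get
\[
|m_\tau(z)-z|\le\sqrt{E_\tau(z)}\le n^{-1/(5d)}+C\sqrt\sigma ,
\]
where $C$ does not depend on $\sigma_0$. The displacement up to time $\tau_n$ is thus at most $2n^{-1/(5d)}\log n+2C\sqrt{\sigma_0}$. In particular, the trajectory stays in $B_{R+1}(0)$. Letting $n\to\infty$ and then $\sigma_0\to0$ proves the claim for $Z_A$.

\textbf{Step 3: the inverse.} Fix $\delta>0$. For large $n$ and every $|z|\le R$, the map $x\mapsto z+x-Z_A(x)$ sends $\bar B_\delta(z)$ into itself. It has a fixed point by Brouwer's theorem, and this point is $Z_A^{-1}(z)$.
\end{proof}

\section{Proofs for Locality of the FM Cells}\label{app:lower}

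For a set $V=V(z')$ of nearest atoms, let $o_V$ be the unique point of its affine hull that is equidistant from all points of $V$. It is the orthogonal projection of $z'$ onto that hull. The next lemma is an instance of the Br{\o}ndsted--Rockafellar principle \cite{br}.

\begin{lem}\label{lem:slow}
Suppose that \eqref{eq:key} holds. For every $z$ there is $z'$ with $|z'-z|\le n^{-3/2}$ and
$|z-o_{V(z')}|\le|z-m_\tau(z)|+3n^{-3/2}$.
\end{lem}

\begin{proof}
Write $m=m_\tau(z)$. The function $f(y)=\frac12(|y|^2-\rho(y))$ is convex, with $\partial f(y)=\operatorname{conv}V(y)$. Inequality \eqref{eq:key} says that $f(y)\ge f(z)+\langle m,y-z\rangle-n^{-3}/2$.

Let $z'$ minimize $f+\frac12|\cdot-z-m|^2$, so that $m'=z+m-z'\in\partial f(z')$. Adding $f(z)\ge f(z')+\langle m',z-z'\rangle$ to the previous inequality at $y=z'$ gives $|z'-z|^2\le n^{-3}/2$. Finally,
$|z'-o_{V(z')}|\le|z'-m'|\le|z-m|+2|z'-z|$.
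\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
In this proof only, let $q=\lceil d/2\rceil$ and $W=\omega n^{-q/(dq+1)}$, where $\omega\in(0,1)$ will be small. Put $M=\lfloor\ell/(12W)\rfloor$. The constants $c,C$ do not depend on $\omega$.

Suppose that a late trajectory contains $y$ and a point outside $B_\ell(y)$. For $0\le i<M$, choose a point $y_i$ on it with $|y_i-y|=12iW$. Choose also a subarc $I_i\subset\bar B_W(y_i)$ joining $y_i$ to $\partial B_W(y_i)$. The balls $B_{6W}(y_i)$ are disjoint and lie in $B_\ell(y)$.

Call $i$ \emph{good} if $B_{6W}(y_i)$ contains fewer than $c_{R+\ell}\,nW^d$ edits. We have $MnW^d\ge c\,\omega^{d-1}n^{\beta_-}$. So at least $M/2$ indices are good, provided that $\eta$ is small in terms of $\omega$.

Let $i$ be good. By \eqref{eq:count}, $B_W(y_i)$ contains an atom of $A$, and $B_{6W}(y_i)$ contains at most $CnW^d$ atoms. Hence $0\le E_\tau\le5W^2$ on $I_i$. Moreover, $V(z')\subset B_{6W}(y_i)$ for all $z'\in B_{2W}(y_i)$. By \eqref{eq:ubt}, these points $z'$ give at most
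\[
N=C(nW^d)^q=C\omega^{dq+1}/W
\]
centers $o_{V(z')}$.

Surround each center by a ball of radius $r=W/(4N)$. Since $r\ge cW^2\gg n^{-3/2}$, Lemma~\ref{lem:slow} shows that the speed on $I_i$ is at least $r/2$ outside these balls. Their projections onto the line through the endpoints of $I_i$ have total length at most $W/2$. So $I_i$ has length at least $W/2$ outside them. By Lemma~\ref{lem:energy}, the energy decreases along $I_i$ by at least $rW/2=W^2/(8N)$.

The energy is monotone along the whole trajectory, and the subarcs are traversed at disjoint times. Summing over good indices gives $\frac M2\cdot\frac{W^2}{8N}\le5W^2$. This implies $\ell\le C\omega^{dq+1}$, which is false for small $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The late trajectory of $x$ starts at $Z_A(x)$ and converges to $a$. It meets $B_{R+1}(0)$: this is clear if $|a|\le R$, and follows from Proposition~\ref{prop:early} if $|x|\le R$. Proposition~\ref{prop:cross}, applied with $R+1$ and $\ell/3$, confines it to a ball of radius $\ell/3$. Thus $Z_A(x)$ lies in a fixed bounded set and $|Z_A(x)-a|\le2\ell/3$. Proposition~\ref{prop:early} for $Z_A^{-1}$ now gives $|x-Z_A(x)|=o(1)$.
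\end{proof}

\section{Proofs for Shapes of the FM Cells}\label{app:upper}

\subsection{The Building Block}

We first construct one unit of length of a channel. It consists of a curve and of a few quadratic polynomials, which will become squared distances to atoms. Their minimum nearly vanishes on the curve and decreases away from it.

\begin{lem}\label{lem:block}
Let $q\ge1$ and $D=2q-1$. There is $C$ such that, for all small $W>0$, there are a curve $\zeta:\R\to\R^D$ and a family $\mathcal P$ of at most $CW^{-1/q}$ polynomials with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item The curve is $2$-Lipschitz, the first coordinate of $\zeta(X)$ is $X$, and $\zeta(i+X)+\zeta(i-X)=2ie_1$ for $i\in\mathbb Z$. Each $p\in\mathcal P$ is $|x|^2$ plus an affine function with coefficients bounded by $C$.
\item $p(\zeta(X))\ge\frac12\dist(X,[0,1])^2-CW^2$ for all $p\in\mathcal P$ and $X\in\R$.
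\item Call $x$ \emph{controlled} if $\min_{p\in\mathcal P}p(x)\le CW^2-20|x-\zeta(X)|^2$ for some $X\in[0,1]$. Every point within $W^{1/3}$ of $\zeta([W^{1/4},1-W^{1/4}])$ is controlled. If $J\in\{0,e_1\}$ and $x,x'\in B_{4W^{1/4}}(J)$ satisfy $|x+x'-2J|\le W$, then at least one of $x,x'$ is controlled.
\end{enumerate}
\end{lem}

\begin{proof}
We fix a small $\kappa>0$ depending only on $q$, and then take $W$ small. Constants in $O(\cdot)$ depend only on $q$, while $C$ may also depend on $\kappa$. Let $k=\lceil W^{-1/q}\rceil$.

\textbf{Step 1: folding.} Let $I_1=[0,1]$ and $I_j=[-1,1]$ for $2\le j\le q$. Define a grid $\mathcal G_j$ by taking those of the following points that lie in $I_j$: the endpoints of $I_j$, the points $ik^{-j}$ with $|i|\le k$, and the points at distance $k^{-q}(1+\kappa)^i$, $i\ge0$, from $0$ or from $\pm k^{1-j}$. It has at most $Ck$ points. On $I_j$, the function $F_j=\dist(\cdot,\mathcal G_j)$ satisfies
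\begin{equation}\label{eq:fold}
\begin{aligned}
F_1(s)&\le\min\{k^{-1},\ W+\kappa s,\ W+\kappa(1-s)\},\\
F_j(s)&\le\min\{k^{-j}+\kappa(|s|-k^{1-j})_+,\ W+\kappa|s|\}\qquad(j\ge2).
\end{aligned}
\end{equation}
For $s\in[0,1]$ put $s_1=s$, $s_{j+1}=F_j(s_j)$ for $j<q$, and $s_{q+1}=0$. This sequence is nonnegative and nonincreasing in $j$. Define $w(s)=(e^{\ii\kappa s_j})_{j\le q}\in\mathbb C^q$.

The \emph{breakpoints} of level $j$ are the points of $\mathcal G_j$ and the midpoints of consecutive ones. For a breakpoint $\theta$, let $\theta'=F_j(\theta)$ if $j<q$, and $\theta'=0$ if $j=q$. With the convention $w_{q+1}=1$, define the real affine function
\[
L_{j,\theta}(w)=2\kappa^{-2}\operatorname{Re}\big(w_{j+1}e^{-\ii\kappa\theta'}-w_je^{-\ii\kappa\theta}\big).
\]
Let $Q(u)=2\kappa^{-2}(1-\cos\kappa u)$, so that $(1-O(\kappa^2))u^2\le Q(u)\le u^2$ for $|u|\le2$. Since $F_j$ is $1$-Lipschitz,
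\begin{equation}\label{eq:onridge}
L_{j,\theta}(w(s))=Q(s_j-\theta)-Q(s_{j+1}-\theta')\ge0 .
\end{equation}

\textbf{Step 2: stereographic projection.} Give $\mathbb C^q$ the Euclidean norm $\|w\|^2=|w_1|^2+\kappa^2\sum_{j=2}^q|w_j|^2$. The curve $w(s)$ lies on a sphere $\Sigma$ centered at $0$. Let $\nu\in\Sigma$ be the real point with $\nu_j=1-(q+1-j)\kappa$ for $j\ge2$ and $\nu_1<0$. Then $\nu_1=-1+O(\kappa^3)$.

The involution $\iota(w)=\nu+4(w-\nu)/\|w-\nu\|^2$ maps $\Sigma\setminus\{\nu\}$ onto a real hyperplane. Follow it by a similarity onto $\R^D$, of ratio $\Lambda$, such that the composition $\Pi$ sends $w(0)$ to $0$ and $w(1)$ to $e_1$. These two points do not depend on $W$, and we choose $\Pi$ independent of $W$ as well.

We have $\|w(s)-\nu\|=2+O(\kappa^2)$ and $\|w'(s)-\kappa(\ii,0,\dots,0)\|=O(\kappa^2)$ almost everywhere. Near the curve, the differential of $\iota$ is therefore within $O(\kappa)$ of a fixed isometry. Hence $\Lambda=\kappa^{-1}(1+O(\kappa))$, and $x(s)=\Pi(w(s))$ satisfies $x'(s)=e_1+O(\kappa)$. Parametrize $x(s)$ by its first coordinate and extend it by point reflections in the points $ie_1$. This defines $\zeta$.

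For an affine function $L$ and $y=\iota(w)$, we have $\|y-\nu\|^2L(w)=L(\nu)\|y-\nu\|^2+4(L(y)-L(\nu))$. It follows that
\[
p_{j,\theta}(\Pi(w))=\mu_{j,\theta}(w)L_{j,\theta}(w),\qquad \mu_{j,\theta}(w)=\frac{16\Lambda^2}{\|w-\nu\|^2L_{j,\theta}(\nu)},
\]
defines a polynomial equal to $|x|^2$ plus an affine function. Here $L_{j,\theta}(\nu)$ is $4\kappa^{-2}(1+O(\kappa))$ for $j=1$, and $2\kappa^{-1}(1+O(\kappa))$ for $j\ge2$. These polynomials form $\mathcal P$, and (a) holds. On and near the curve,
\begin{equation}\label{eq:mu}
\mu_{1,\theta}=1+O(\kappa),\qquad \mu_{j,\theta}=2\kappa^{-1}(1+O(\kappa))\quad(j\ge2).
\end{equation}
Along the curve, each $\mu_{j,\theta}$ varies by a factor $1+O(\kappa^2)$.

\textbf{Step 3: proof of (b).} Let $p=p_{j,\theta}$ and $r=\dist(X,[0,1])$. The case $r=0$ is \eqref{eq:onridge}.

Suppose that $-1\le X<0$, so that $\zeta(X)=-x(s)$ for some $s$. By \eqref{eq:fold} and \eqref{eq:onridge},
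\[
L_{j,\theta}(w(0))\ge(1-O(\kappa^2))\theta^2-2W^2,\qquad
L_{j,\theta}(w(s))\le(s_j-\theta)^2\le
\begin{cases}\theta^2+s^2,&j=1,\\ \frac32\theta^2+3(W+\kappa s)^2,&j\ge2.\end{cases}
\]
With \eqref{eq:mu}, this gives $p(x(s))\le2p(0)+\frac32|x(s)|^2+CW^2$. Since $p(-x)=2p(0)-p(x)+2|x|^2$ and $|x(s)|\ge r$, the claim follows. For $1<X\le2$, use the reflection in $e_1$ instead. In the right-hand sides above, $s$ becomes $1-s$, and $\theta$ becomes $1-\theta$ when $j=1$.

Now suppose that $r\ge1$. We may assume $1/k\le\kappa^2$. Then $p(x(s))=(s-\theta)^2+O(\kappa)$ if $j=1$, and $p(x(s))=p(0)+O(\kappa)$ if $j\ge2$. Comparing with the identity $p(Ye_1)=Y(Y-1)+(1-Y)p(0)+Yp(e_1)$, we obtain
\[
|p(e_1)-p(0)|\le1+O(\kappa),\qquad |p(\zeta(Y))-p(Ye_1)|\le\tfrac14+O(\kappa)\quad(0\le Y\le1).
\]
The second bound extends to all $Y$. Indeed, for $u\perp e_1$, the difference $p(Ye_1+u)-p(Ye_1)-|u|^2$ is linear in $u$ and independent of $Y$. The vectors $\zeta(Y)-Ye_1$ have size $O(\kappa)$ and agree up to sign with those for $Y\in[0,1]$. Since $p(0),p(e_1)\ge0$, we conclude that
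\[
p(\zeta(X))\ge r(r+1)-r(1+O(\kappa))-\tfrac14-O(\kappa)\ge r^2/2 .
\]

\textbf{Step 4: an upper bound near the curve.} Let $x=\Pi(w)$ be within $4W^{1/4}$ of $\zeta([0,1])$. Write $w_j=(1+\kappa^2r_j/2)e^{\ii\kappa\phi_j}$, with $r_{q+1}=0$. Let $s$ be the point of $[0,1]$ nearest to $\phi_1$, and let $\Delta=|\phi_1-s|$. The quantities $\Delta$, $r_j$ and $\phi_2,\dots,\phi_q$ tend to zero with $W$. We claim that
\begin{equation}\label{eq:upper}
\min_{p\in\mathcal P}p(x)\le C(W^2+\Delta^2)-21|x-x(s)|^2 .
\end{equation}

Put $\psi_1=s$ and $\psi_j=\phi_j$ for $j\ge2$. The folding errors are $\epsilon_j=\phi_{j+1}-F_j(\psi_j)$ for $j<q$, and we write $\epsilon^2=\sum_j\epsilon_j^2$. Induction on $j$, using \eqref{eq:fold}, gives
\begin{equation}\label{eq:errors}
F_j(\psi_j)\le k^{-j}+\kappa\sum_{l<j}|\epsilon_l|,\qquad |\psi_j-s_j|\le\sum_{l<j}|\epsilon_l| .
\end{equation}

We select one breakpoint on each level. For $j<q$, the number $\psi_j$ lies between two consecutive breakpoints, where $F_j$ has slope $\pm1$. Choose the one, $\theta$, for which $(F_j(\psi_j)-\theta')\epsilon_j\ge0$. If $\psi_j$ is itself a breakpoint, take $\theta=\psi_j$. With $u=|\psi_j-\theta|$, we then have $|\phi_{j+1}-\theta'|=u+|\epsilon_j|$. Also $|\phi_j-\theta|=u$, except when $j=1$ and $\Delta>0$, in which case $u=0$ and $|\phi_1-\theta|=\Delta$. The inequality $\cos(a+b)\le\cos a\cos b$ for small $a,b\ge0$ yields
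\[
L_{j,\theta}(w)\le\cos(\kappa u)\,U_j,\qquad U_j:=r_{j+1}-r_j-\tfrac12\epsilon_j^2+2\Delta^2 .
\]
For $j=q$, take the point $\theta\in\mathcal G_q$ nearest to $\psi_q$. By \eqref{eq:errors},
\[
L_{q,\theta}(w)=-r_q+|w_q|\,Q(\phi_q-\theta)\le U_q:=r_{q+1}-r_q+6(W^2+\Delta^2+q\kappa^2\epsilon^2).
\]
Let $U=\min_jU_j$. By \eqref{eq:mu}, $\min_pp(x)\le\mu U$ for some $\mu\in[1/2,3/\kappa]$.

The equation of $\Sigma$ reads $(1+|w_1|)r_1+\kappa^2\sum_{j=2}^q(1+|w_j|)r_j=0$. Summation by parts turns it into
\begin{equation}\label{eq:sphere}
\sum_{j=1}^q\Omega_j(r_{j+1}-r_j)=0\qquad\text{with }\Omega_j\in[1/2,2].
\end{equation}
Averaging the $U_j$ with these weights gives $U\le O(W^2+\Delta^2)-\epsilon^2/(10q)$ for small $\kappa$. So there is $C_q$, depending only on $q$, such that
\[
\bar U:=C_q(W^2+\Delta^2)-U\ \ge\ W^2+\Delta^2+\epsilon^2/(10q).
\]
From $U_j\ge U$ we get $r_{j+1}-r_j\ge-O(\bar U)$ for every $j$. Equation \eqref{eq:sphere} then bounds these differences from above as well. Thus $r_j^2\le|r_j|=O(\bar U)$. Using \eqref{eq:errors} again,
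\[
|x-x(s)|^2=O(\kappa^{-2})\|w-w(s)\|^2=O\Big(\kappa^2\sum_jr_j^2+\Delta^2+\kappa^2\epsilon^2\Big)=O(\kappa^2\bar U+\Delta^2).
\]
For small $\kappa$, this gives $U\le C(W^2+\Delta^2)-42|x-x(s)|^2$, and \eqref{eq:upper} follows.

\textbf{Step 5: proof of (c).} The function $\phi_1$ is smooth in $x$, does not depend on $W$, and satisfies $\phi_1(x(s))=s$. For the points in the first assertion of (c), we therefore have $\Delta=0$, and \eqref{eq:upper} applies.

For the second assertion, consider $J=0$. If $\phi_1(x)\ge0$ or $\phi_1(x')\ge0$, the corresponding point has $\Delta=0$ and is controlled. Otherwise $x$ has $s=0$, and Taylor's formula gives $\Delta\le|\phi_1(x)+\phi_1(x')|\le C(W+|x|^2)$. Since $C|x|^4\le|x|^2$ for small $W$, \eqref{eq:upper} shows that $x$ is controlled. For $J=e_1$, use $1-\phi_1$ in place of $\phi_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:channel}}

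We divide all lengths by $W$ and keep the names $z,m_\tau,\rho,E_\tau$. The arc $g$ stays in the original units. Lemma~\ref{lem:energy} remains valid with $n^{-3}$ replaced by $n^{-3}W^{-2}\le W^2$, and now $\hat s=(E_{\tau_n}-H)/K$. We choose $H$ large, then $K$ large, then $C_*$, and finally $n$. Constants $C,C_1$ may depend on $g$ and $H$ but not on $K$. Dependence on $K$ is shown by a subscript.

\textbf{Step 1: the atoms.} Take the block of Lemma~\ref{lem:block} and write $\R^d=\R^D\times\R^{d-D}$, where $d-D\in\{1,2\}$. Let $M=\lfloor\ell/W\rfloor$. Choose rotations $\mathsf R(\cdot)$, smooth along the arc, with $\mathsf R(\cdot)e_1=g'(\cdot)$. Starting from a point $J_0$ to be fixed below, define for $0\le i<M$
\[
J_{i+1}=J_i+g'(iW),\qquad \Phi_i(y)=J_i+\mathsf R(iW)(y-ie_1),\qquad \xi(X)=\Phi_i(\zeta(X))\quad(i\le X\le i+1).
\]
The curve $\xi$ is $2$-Lipschitz and $|W(\xi(X)-J_0)-g(WX)+g(0)|\le CW$. Since $g$ is bi-Lipschitz and consecutive rotations differ by at most $CW$,
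\begin{equation}\label{eq:bend}
|\xi(X)-\xi(X')|\ge|X-X'|/C-C,\qquad |\Phi_i^{-1}(z)-\Phi_{i-1}^{-1}(z)|\le CW|z-J_i| .
\end{equation}

For even $i$, let $\mathcal P_i$ consist of the polynomials $p(x-ie_1)$ with $p\in\mathcal P$. For odd $i$, use $p((i+1)e_1-x)$. By Lemma~\ref{lem:block}(a), these are copies of the block along $\zeta([i,i+1])$. Put $h(X)=H+KWX$, and complete the square for $p\in\mathcal P_i$:
\[
p(x)+h(x_1)=|x-a_p|^2+\varrho_p^2 .
\]
If $H$ is large and $KW\le1$, then $1\le\varrho_p\le C\sqrt K$ and $|a_p-ie_1|\le C$. Let $\mathcal B_i$ consist of the points $\Phi_i(a_p,\pm\varrho_pf)$, where $p\in\mathcal P_i$ and $f$ runs through the standard basis of $\R^{d-D}$. This is the usual realization of a power diagram as a slice of a Voronoi diagram \cite{ash}. For $z=\Phi_i(x,u)$,
\begin{equation}\label{eq:lift}
\dist(z,\mathcal B_i)^2\le h(x_1)+\min_{p\in\mathcal P_i}p(x)-|u|+|u|^2,\qquad\text{with equality if }u=0 .
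\end{equation}
The total number of atoms is at most $CMW^{-1/q}\le Cn^{\beta_+}$.

\textbf{Step 2: a lower bound on the curve.} We claim that $\dist(\xi(X),\mathcal B_i)^2\ge h(X)-C_1KW^2$ for all $X$ and $i$. Let $r=\dist(X,[i,i+1])$. By \eqref{eq:lift} and Lemma~\ref{lem:block}(b), the point $\Phi_i(\zeta(X))$ has squared distance at least $h(X)+r^2/2-CW^2$ from $\mathcal B_i$.

If $r\le1$, this point is within $CWr$ of $\xi(X)$. The squared distance then changes by at most $C\sqrt KWr\le r^2/2+CKW^2$. If $r\ge C_K$ for a large enough $C_K$, the claim follows from \eqref{eq:bend}. If $1\le r\le C_K$, the change is $O_K(W)$, which is less than $r^2/2$.

Now set $z^*=\xi(1)$ and add the atom
\[
b=z^*-\varrho\,g'(W),\qquad \varrho^2=h(1)-2C_1KW^2 .
\]
Fix $J_0$ by requiring $Wb=g(0)$, and let $\mathcal B$ consist of $b$ and all the $\mathcal B_i$. Then $W\xi(X)=g(WX)+O_K(W)$.

For $1\le X\le C_K$ we have $\langle\xi(X)-z^*,g'(W)\rangle\ge(X-1)/2$, so that
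$|\xi(X)-b|^2\ge\varrho^2+\varrho(X-1)\ge h(X)-2C_1KW^2$. For larger $X$, the last bound follows from \eqref{eq:bend}. If $C_*$ is large, the atoms of $A$ outside $\mathcal B$ have squared distance more than $h(M)$ from $\xi$. Hence
\begin{equation}\label{eq:low}
\rho(\xi(X))\ge h(X)-2C_1KW^2\qquad(1\le X\le M).
\end{equation}
Every atom other than $b$ has squared distance at least $\varrho^2+C_1KW^2$ from $z^*$. In the original units, it is farther from $z^*$ than $b$ by at least $W^3/C_K\ge1/(C_Kn)$. This proves (i).

\textbf{Step 3: an upper bound near the curve.} Let $\mathcal T$ be the closed $W^{1/3}$-neighborhood of $\xi([1,M-1])$. For $z\in\mathcal T$, let $\xi(\hat X)$ be a nearest point of this arc.

If $\dist(\hat X,\mathbb Z)\ge W^{1/4}$, apply the first assertion of Lemma~\ref{lem:block}(c) to the block containing $\hat X$. Otherwise $|z-J_i|<4W^{1/4}$ for the integer $i$ nearest to $\hat X$. The two preimages of $z$ in \eqref{eq:bend} then differ by at most $W$, so the second assertion applies to blocks $i-1$ and $i$.

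In both cases we use \eqref{eq:lift} and the inequality $-|u|+|u|^2\le-20|u|^2$ for small $u$. We obtain $X$ with $|X-\hat X|\le2$ such that $\delta=|z-\xi(X)|\le5$ satisfies
\begin{equation}\label{eq:high}
\rho(z)\le h(X)+KW\delta-20\delta^2+CW^2\le h(X)-3\delta^2+K^2W^2/64 .
\end{equation}
The last step uses $KW\delta\le17\delta^2+K^2W^2/68$ and that $K$ is large. Since $\sqrt\rho$ is $1$-Lipschitz, \eqref{eq:low} and \eqref{eq:high} also give
\begin{equation}\label{eq:position}
E_\tau(z)=H+KW\hat X+o(1)\qquad(z\in\mathcal T,\ \tau\ge\tau_n).
\end{equation}

\textbf{Step 4: the backward trajectory.} Suppose that $\hat s(T)\le s$. By monotonicity of the energy, the trajectory with $z_T=z^*$ satisfies $\varrho^2\le E_\tau(z_\tau)\le H+Ks$ on $[\tau_n,T]$.

Consider a time at which $z=z_\tau\in\mathcal T$, and take $\hat X,X,\delta$ from Step 3. The upper energy bound and \eqref{eq:position} give $W\hat X\le s+o(1)$, and hence $X\le M-2$. The lower energy bound and \eqref{eq:high} give
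\[
KW(X-1)\ge-(K^2/64+2C_1K+1)W^2 .
\]
For large $K$, the number $X'=X+KW/16$ therefore lies in $[1,M-1]$. We have $|z-\xi(X')|^2\le2\delta^2+K^2W^2/32$. Combining \eqref{eq:key}, \eqref{eq:low} and \eqref{eq:high},
\[
2\langle z-m_\tau(z),\xi(X')-z\rangle\ge\Big(\frac{K^2}{16}-\frac{K^2}{64}-\frac{K^2}{32}-2C_1K-1\Big)W^2\ge W^2 .
\]
Thus the speed at $z$ is at least $W^2/12$.

Suppose in addition that $|z-\xi(\hat X)|=W^{1/3}$. Then $\delta\ge|z-\xi(X')|-KW/8\ge W^{1/3}-KW/8$, and the same three inequalities give
\[
2\langle z-m_\tau(z),\xi(\hat X)-z\rangle\ge3\delta^2-W^{2/3}-O_K(W)>0 .
\]
The backward velocity is $z-m_\tau(z)$, so it strictly decreases the distance to $\xi(\hat X)$. Hence the trajectory, run backward from $z^*$, cannot leave $\mathcal T$ during $[\tau_n,T]$.

In particular $y(T)\in\mathcal T$, and \eqref{eq:position} proves (iii). The speed bound and Lemma~\ref{lem:energy} give $T-\tau_n\le C_KW^{-4}<n^2$. So $\hat s(T)\le s$ is impossible for $T=\tau_n+n^2$. Since $\hat s(\tau_n)=o(1)$, this proves (ii).

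For a family of arcs, we use the same block and the same $H,K,M$. We choose $\mathsf R$ continuously in the parameter, for example by parallel transport of a normal frame. Every step above is then continuous in the parameter, with uniform constants.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:upper} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that each $P_i$ is nonempty. Let $P=\bigcup_iP_i$.

\textbf{Step 1: a family of arcs.} Since $d\ge2$, the diffeomorphisms of $U_i$ act transitively on tuples of distinct points. So there is a smooth injective unit-speed arc $g_i:[-\delta,\ell_i+\delta]\to U_i$ with $g_i(0)=b_i$ and $P_i\subset g_i((0,\ell_i))$. After decreasing $\delta$, extend it to a tubular chart
\[
\Xi_i:[-\delta,\ell_i+\delta]\times\{u\in\R^{d-1}:|u|\le\delta\}\to U_i
\]
with compact image $\mathcal K_i$. For $x\in P_i$, choose a smooth function $\chi_x$ with $\chi_x(x)=1$, supported in a small ball in the interior of $\mathcal K_i$. We take these balls disjoint and away from the $b_i$.

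For $\lambda=(\lambda_x)_{x\in P}$ with all $|\lambda_x|\le\eta$, put $\Psi_\lambda(y)=y+\sum_x\chi_x(y)\lambda_x$. For small fixed $\eta>0$, this is a diffeomorphism preserving each $\mathcal K_i$. Let $g_i^\lambda$ be the arc $\Psi_\lambda\circ g_i$, parametrized by length from $b_i$ and stopped at length $\ell_i$. If $\eta$ is small, it stops before the original parameter reaches $\ell_i+\delta/2$. For each $x\in P_i$, it passes through $x+\lambda_x$ at a parameter $s_x(\lambda)\in(0,\ell_i)$ that is smooth in $\lambda$.

\textbf{Step 2: a continuous family of datasets.} To preserve continuity, we clear each channel by moving atoms past its end. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In the chart $\Psi_\lambda\circ\Xi_i$, move each point of $S_n\cap\mathcal K_i$ according to
\[
(s,u)\longmapsto\Big(s+\chi\Big(\frac{|u|}{C'W}\Big)(\ell_i+\delta-s),\ u\Big).
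\]
If $C'$ is large, every sample point is then at distance at least $C_*W$ from all the arcs $g_i^\lambda$. The points that move come from $O(1/W)$ balls of radius $O(W)$. By \eqref{eq:count}, there are $O(nW^{d-1})=O(n^{\beta_+})$ of them.

Now add the channels that Proposition~\ref{prop:channel} gives for the arcs $g_i^\lambda$. The resulting family $A_\lambda$ has $O(n^{\beta_+})$ edits, and its atoms depend continuously on $\lambda$. It satisfies the hypothesis of that proposition for each arc, because the $\mathcal K_i$ are disjoint.

\textbf{Step 3: reaching the seeds exactly.} For $x\in P_i$ and $T_x\in[\tau_n,\tau_n+n^2]$, let $y_x$ and $\hat s_x$ be the quantities $y(T_x)$ and $\hat s(T_x)$ for the $i$th channel in $A_\lambda$. Put $\hat x=Z_{A_\lambda}^{-1}(y_x)$. All of these are continuous in $(\lambda,T_x)$. Consider the map
\[
(\lambda_x,T_x)_{x\in P}\longmapsto\big(\operatorname{proj}(\lambda_x+x-\hat x),\ \operatorname{proj}(T_x+s_x(\lambda)-\hat s_x)\big)_{x\in P},
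\]
where the projections are onto $\bar B_\eta(0)$ and $[\tau_n,\tau_n+n^2]$. By Brouwer's theorem it has a fixed point.

At this point, Proposition~\ref{prop:channel}(ii) shows that no $T_x$ is an endpoint of its interval. Hence $\hat s_x=s_x(\lambda)$. Proposition~\ref{prop:channel}(iii) and Proposition~\ref{prop:early} then give $\hat x=x+\lambda_x+o(1)$. So $\lambda_x+x-\hat x$ already lies in $B_\eta(0)$, and the fixed point equation becomes $\hat x=x$.

Thus the trajectory of each $x\in P_i$ is at the point $z^*$ of the $i$th channel at time $T_x$. By Proposition~\ref{prop:channel}(i), it satisfies the hypothesis of Lemma~\ref{lem:capture} with a strict margin. This persists under a small enough perturbation of the atoms. We perturb the moved and inserted atoms other than the $b_i$ so that all atoms are distinct. The resulting set $A$ satisfies $P_i\subseteq\Gamma_A(b_i)$, and its edits lie within $o(1)$ of $\bigcup_i\mathcal K_i$.

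\textbf{Step 4: confinement.} Choose $\ell>0$ such that the $4\ell$-neighborhood of each $\mathcal K_i$ lies in $U_i$. If $\dist(y,\mathcal K_i)=2\ell$, then $B_\ell(y)$ contains no edit. By Proposition~\ref{prop:cross}, no late trajectory through $y$ converges to $b_i$. Hence $Z_A(\Gamma_A(b_i))$ lies within $2\ell$ of $\mathcal K_i$. Proposition~\ref{prop:early} gives $\Gamma_A(b_i)\subseteq U_i$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Cells are connected \cite{source}, and a compact Hausdorff limit of connected sets is connected. Conversely, given a compact connected set and $\varepsilon>0$, apply Theorem~\ref{thm:upper} with $U_1$ its open $\varepsilon$-neighborhood and $P_1$ a finite $\varepsilon$-net of the set. This gives a cell within Hausdorff distance $\varepsilon$, using $C_\varepsilon n^{\beta_+}$ edits. Let $\varepsilon$ tend to zero sufficiently slowly with $n$.
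\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:assign}]
Given $f:P\to P'$, choose a smooth injective arc that visits the disjoint sets $\{b\}\cup f^{-1}(b)$ one after another. Thin neighborhoods of the corresponding subarcs are disjoint and connected, so Theorem~\ref{thm:upper} applies. The lower bound is Theorem~\ref{thm:lower} with $\ell=|x-b|/2$. For even $d$, the exponents $\beta_-$ and $\beta_+$ agree.
\end{proof}

\end{document}
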